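# Polynomial time recovery of theme dictionaries with bounded item frequencies

Claude

*Autonomous unpublished manuscript*

**Summary.** In the theme dictionary model of Deng, Geng and Liu, a basket is formed by pooling groups of items, called themes, that are drawn independently from an unknown dictionary. The model is identifiable, but its likelihood is hard to compute for large baskets. We show that the dictionary can still be recovered efficiently. Suppose that every theme has probability at least $\tau$ and that each of the $p$ items is absent from a basket with probability at least a constant $\rho$. Then $\tau^{-O(1)}\log p$ baskets, and a number of arithmetic operations polynomial in $p$ and $1/\tau$, suffice to find the dictionary exactly with high probability. No further condition is placed on the lengths of the themes, their overlaps or the sizes of the baskets. The result holds for presence–absence data when themes are sets, and for count data when themes are multisets with bounded multiplicities. For presence–absence data the exponent of $1/\tau$ is of order $1+\log(1/\rho)$, and this order cannot be improved.

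*Keywords*: Decompounding; Market basket analysis; Method of moments; OR network; Population recovery; Simulation–extrapolation

## 1. Introduction

Shopping records, sentences and lists of symptoms can all be viewed as unordered baskets of items, and the analyst usually wants to know which items enter a basket together. Deng *et al.* (2014) gave this question a generative form. In their *theme dictionary model* (TDM), each theme in a dictionary is switched on independently, and only the pooled items of the active themes are recorded. They designed the model for three situations that defeat association rules and clustering:

(a) the themes share many items;
(b) the themes are long;
(c) some themes leave almost no trace in pairwise correlations.

They proved identifiability and proposed likelihood-based fitting methods. These start from candidate themes of bounded length and average over the ways of parsing each basket, and the authors report that they are efficient only for baskets of a few dozen items. Even deciding whether a basket has a parse is NP-complete, since it contains the exact cover problem (Karp, 1972). It was therefore unclear whether the dictionaries that motivated the model could be learned with reasonable amounts of data and computation.

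Fang and Ying (2020) proved identifiability and consistency for a latent class version of the model, and Lin and Xu (2026) studied identifiability of Boolean factor models. Algorithmic guarantees come mainly from work on two-layer OR networks, which are TDMs observed through presence and absence. Kearns *et al.* (1994) treated such networks with unbiased inputs and bounded fan-in. Table 1 lists later results. Each either restricts the way in which themes overlap or takes exponential time. The first three also allow an active theme to drop items at random, which we do not consider.

**Table 1.** Guarantees for recovering a dictionary on $p$ items

| *Source* | *Data* | *Main restriction* | *Cost* |
|---|---|---|---|
| Kearns and Mansour (1998) | Binary | A common theme probability | Exponential in the number of themes per item |
| Jernite *et al.* (2013) | Binary | 'Quartet learnable' structure | Polynomial |
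| Arora *et al.* (2017) | Binary | Random themes, or spectral conditions | Polynomial, for approximate recovery |
| Smith *et al.* (2020) | Sums | Exact, non-zero cumulants | Exponential in $p$ |
| Theorem 1 | Binary or counts | Item frequencies bounded away from 1; bounded multiplicities | Polynomial in $p$ and in the inverse of the least theme probability |

A related problem is population recovery, in which a distribution on $N$ binary strings is observed through independent bit flips at a known rate. Its cost was reduced from $N^{O(\log N)}$ (Wigderson and Yehudayoff, 2016) to $N^{O(\log\log N)}$ (Lovett and Zhang, 2015) and then to a polynomial (De *et al.*, 2016). In a TDM, the noise that hides one theme consists of all the other themes. It is unknown, and it may be strongly dependent across items.

We show that none of (a)–(c) prevents efficient recovery, provided that no item is almost always present and no theme is superpolynomially rare. For example, the dictionary may contain every single item with probability $1/2$, every pair with probability $1/p$, and $p^3$ further sets chosen by an adversary, with probability $p^{-3}$ each. A typical basket then pools about $p$ themes. Our method recovers every such dictionary from presence–absence data in time polynomial in $p$.

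The proof has two main ingredients. First, a signed measure on $N$ points is determined, with only polynomial loss of accuracy, by its moments of order $O(\log N)$, when these are measured jointly in a suitable norm. Second, once moments of order $k-1$ have been matched, the logarithmic series that inverts the model at order $k$ converges like $2^{-kr/4}$ in its index $r$. Estimating the $r$th term costs $\exp\{O(kr)\}$, so the cost is polynomial at every order.

Section 2 states the main results. Section 3 develops the moment inequalities and a stepwise estimator, and Section 4 describes its Monte Carlo step. Section 5 discusses limitations. Proofs are in Appendix A.

## 2. Theme dictionary model and main results

Label the items $1,\ldots,p$. A *theme* is a non-zero vector $\alpha$ of $p$ non-negative integers, where $\alpha_j$ counts the copies of item $j$. A *dictionary* is a finite set $\mathcal D$ of themes with probabilities $\theta_\alpha$. It generates the *count basket*

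$$O=\sum_{\alpha\in\mathcal D}I_\alpha\alpha,\qquad I_\alpha\sim\text{Bernoulli}(\theta_\alpha)\ \text{independently}. \tag{1}$$

This is the model TDM$(\mathcal M_B,\mathcal T)$ of Deng *et al.* (2014). The corresponding *binary basket* is $\min(O,1)$, taken co-ordinatewise.

For $0<\tau\le 1/2$, $0<\rho<1$ and an integer $L\ge1$, let $\Theta(\tau,\rho,L)$ be the class of dictionaries in which

(a) $\theta_\alpha\ge\tau$ for every theme,
(b) $\Pr(O_j=0)\ge\rho$ for every item and
(c) $\alpha_j\le L$ for every theme and item.

Themes are sets when $L=1$. Write $\lambda=1+\log(1/\rho)$. Conditions (a) and (b) imply that an item belongs to at most $\lambda/\tau$ themes. Running times count real arithmetic operations, evaluations of elementary functions and draws of uniform random numbers.

*Theorem 1.* There is a randomized algorithm with the following property. Given $\tau$, $\rho$, $L$, $\varepsilon\in(0,1/2]$ and $n$ independent baskets from any dictionary in $\Theta(\tau,\rho,L)$, it performs $O(p^2n)$ operations. With probability at least $1-\varepsilon$ it returns $\mathcal D$ exactly and every $\theta_\alpha$ to within $\tau/2$. We may take

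(i) $n=\lceil(\lambda/\tau)^{C\lambda}\log(p/\varepsilon)\rceil$ for binary baskets with $L=1$, where $C$ is an absolute constant, and
(ii) $n=\lceil\tau^{-C}\log(p/\varepsilon)\rceil$ for count baskets, where $C$ depends only on $\rho$ and $L$.

Any finer accuracy for $\theta_\alpha$ is obtained by lowering $\tau$. The next result shows that the exponent in case (i) has the right order.

*Theorem 2.* Let $\tau\le\rho\le1/64$ and $p\ge1/\tau$. An estimator that recovers every dictionary in $\Theta(\tau,\rho,1)$ from $n$ binary baskets with probability at least $2/3$ must have

$$n\ge\tfrac16\,\tau^{-\lambda/2}\log p.$$

In this range $\lambda\le1/\tau$, so the minimax sample size for binary baskets lies between $\frac16\tau^{-\lambda/2}\log p$ and $\tau^{-O(\lambda)}\log p$. In particular, no polynomial bound holds for binary baskets without condition (b).

## 3. Inference of the dictionary from moments

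### 3.1. *Logarithm of the basket distribution*

Fix an integer $b\ge1$, let $M=\{0,\ldots,b\}$ and write $[x]=\min(x,b)$ co-ordinatewise. We use $b=1$ in case (i) of theorem 1 and $b=L+1$ in case (ii).

For a set $J$ of items, a *measure* is a complex function on $M^J$. We write $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$ and $\|\mu\|_1=\sum_x|\mu(x)|$. Measures are multiplied by convolution, defined on point masses by $\delta_x\delta_y=\delta_{[x+y]}$. This product is commutative, has unit $\delta_0$ and satisfies $\|\mu\nu\|_1\le\|\mu\|_1\|\nu\|_1$. Powers and exponentials of measures refer to it. The *load* of a measure $\ell$ is $\max_j\sum_{x:x_j>0}|\ell(x)|$.

Let $\xi_\alpha=\theta_\alpha/(1-\theta_\alpha)$, and put

$$a_r(\xi)=(-1)^{r-1}\xi^r/r\quad(1\le r<b),\qquad a_b(\xi)=\log(1+\xi)-\sum_{r<b}a_r(\xi).$$

The identity $1-\theta_\alpha+\theta_\alpha y=\exp\{\sum_{r\le b}a_r(\xi_\alpha)(y^r-1)\}$ holds modulo $y^b$ and at $y=1$. It therefore holds whenever $y^{b+1}=y^b$, and every point mass satisfies this relation. Hence the restricted basket $[O_J]$ has distribution $\exp(\ell_J)$, where

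$$\ell_J=\sum_{\alpha\in\mathcal D}\sum_{r=1}^b a_r(\xi_\alpha)(\delta_{[r\alpha_J]}-\delta_0). \tag{2}$$

The measure $\ell_J$ is real, has total mass zero and is sparse even when $\exp(\ell_J)$ is not.

Condition (b) says that $\prod_{\alpha:\alpha_j>0}(1+\xi_\alpha)\le1/\rho$. Thus the load of $\ell_J$ is at most $\Lambda$, where $\Lambda=\lambda$ in case (i) and $\Lambda=3L\rho^{-L}\ge\lambda$ in case (ii).

### 3.2. *Measuring moments of high order*

Add a dummy item $0$ with $x_0=0$, and let $\mathcal F$ be the set of pairs $(j,a)$ with $j\in J\cup\{0\}$ and $0\le a<b$. Define the features

$$\psi_{j,a}(x)=\mathbb 1(x_j=a),\qquad\chi_{j,a}=2\psi_{j,a}-1.$$

They separate the points of $M^J$, and $\psi_{0,0}=\chi_{0,0}=1$.

For an array $F:\mathcal F^k\to\mathbb C$, let $\gamma(F)$ be the infimum of $\|u\|_2\|v\|_2$ over representations

$$F(i_1,\ldots,i_k)=u^{\mathrm T}B_k(i_k)\cdots B_1(i_1)v \tag{3}$$

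in which each $B_t(i)$ is a *contraction*, i.e. a matrix of operator norm at most 1. Complex entries are allowed. This is a completely bounded norm in the sense of Christensen and Sinclair (1987). Such norms also describe quantum query algorithms (Arunachalam *et al.*, 2019). We derive the properties that we need directly.

Let $\|\mu\|_{\chi,k}$ be the value of $\gamma$ on the moment array $\langle\mu,\chi_{i_1}\cdots\chi_{i_k}\rangle$, and define $\|\mu\|_{\psi,k}$ likewise.

*Lemma 1.* Both seminorms are non-decreasing in $k$ and bounded by $\|\mu\|_1$. For $k\ge1$,

(a) $\|\mu\|_{\chi,k}\le3^k\|\mu\|_{\psi,k}$,
(b) $\|\mu\|_{\psi,k}\le2^{-k}\|\mu\|_1+\|\mu\|_{\chi,k-1}$,
(c) $\|\mu_1\cdots\mu_r\|_{\psi,k}\le r^{(b-1)k}\prod_s\|\mu_s\|_{\psi,k}$ and
(d) $\|\exp(\ell)\|_{\psi,k}\le\{2^b\exp(6K)\}^k$ for every complex $\ell$ with total mass zero and load at most $K$.

When $k$ is logarithmic the moment array is too large to write down, so we probe it with test functions. Fix a set $\Gamma\subseteq M^J$ of candidate support points. Let $\Delta(x)$ be block diagonal, with one block $\chi_i(x)\mathbf I$ of size $|\Gamma|$ for each $i\in\mathcal F$. A *test of order $k$* is a vector-valued function

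$$g(x)=\Delta(x)A_k\cdots\Delta(x)A_1,$$

where the $A_t$ are real contractions and $A_1$ has one column. A test is cheap to evaluate and satisfies $\|g(x)\|_2\le1$ on all of $M^J$.

*Lemma 2.* Every test of order $k$ satisfies $\|\langle\mu,g\rangle\|_2\le\|\mu\|_{\chi,k}$ for all measures $\mu$. Conversely, let $2\le|\Gamma|\le N$ and $0<\eta<1$. In time polynomial in $N$, $|\mathcal F|$, $k$ and $\log(1/\eta)$, we can compute one test $g$ of order $k$ such that every real $f$ supported on $\Gamma$ satisfies

$$\|f\|_{\chi,k}\le4N^{1/2}\big(\|\langle f,g\rangle\|_2+2\eta\|f\|_1\big). \tag{4}$$

The following theorem shows that a logarithmic order is enough, however the support points are arranged.

*Theorem 3.* Let $N\ge2$ and $d=\lceil8\log_2N\rceil+5$. Every real measure $f$ supported on at most $N$ points satisfies

$$\|f\|_1\le3N^4\|f\|_{\chi,d}.$$

For the largest single moment of logarithmic order, the partial identification method of Wigderson and Yehudayoff (2016) gives a factor $N^{O(\log N)}$. Our proof shares its device of passing to the smaller side of a split. The polynomial bound comes from a trace norm inequality, which shows that passing to the larger side costs nothing.

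### 3.3. *Stepwise method for estimating the logarithm*

Suppose that we can sample from a distribution $P=\exp(\ell)$ on $M^J$. For given numbers $\Lambda\ge1$ and $N\ge\max(3,\Lambda,|J|)$, assume that

(a) $\ell$ is real, has total mass zero and has load at most $\Lambda$,
(b) $\ell$ is supported on a known set $\Gamma$ with $2\le|\Gamma|\le N$ and
(c) we know a real measure $\ell^{(0)}$ on $\Gamma$, of total mass zero, with $\|\ell-\ell^{(0)}\|_1\le3\Lambda$.

Let $\mathcal C$ be the convex set of real measures on $\Gamma$ that have total mass zero and lie within $\|\cdot\|_1$-distance $3\Lambda$ of $\ell^{(0)}$. Given estimates of some linear functionals of $\ell$, with intended accuracy $\eta$, a *fit* is a member of $\mathcal C$ that minimizes the largest discrepancy to within $\eta$. It can be found by the ellipsoid method (Grötschel *et al.*, 1988). If the estimates have the intended accuracy, the fit agrees with $\ell$ to within $3\eta$ on each functional.

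With $d$ as in theorem 3, the procedure is as follows.

*Step 1*: set $k=\min(d,\lceil36\Lambda\rceil)$. Estimate all $\psi$-moments of $\ell$ of order $k$ from the empirical marginals, and let $\hat\ell$ be a fit.
*Step 2*: if $k=d$, return $\hat\ell$. Otherwise increase $k$ by 1 and compute a test $g$ of order $k$ from lemma 2.
*Step 3*: estimate $\langle\ell-\hat\ell,g\rangle$ from fresh draws by the method of Section 4, and add $\langle\hat\ell,g\rangle$.
*Step 4*: replace $\hat\ell$ by a fit to the co-ordinates of this estimate, and go to step 2.

To obtain theorem 1 we supply $\Gamma$ and $\ell^{(0)}$ by adding one item at a time, as Dvir *et al.* (2012) did for population recovery. We then assemble the dictionary from small sets of items, following an idea of Kearns *et al.* (1994) and Kearns and Mansour (1998).

## 4. Monte Carlo approximation of the logarithm

### 4.1. *Truncating the series*

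In step 3, put $f=\ell-\hat\ell$ and $\mu=P\exp(-\hat\ell)-\delta_0=\exp(f)-\delta_0$. As in decompounding (Buchmann and Grübel, 2003), we invert the exponential by a series:

$$\langle f,g\rangle=\sum_{r\ge1}\frac{(-1)^{r-1}}r\langle\mu^r,g\rangle. \tag{5}$$

The measure $\mu$ need not be small. However, the previous step has matched the moments of order $k-1$, so lemma 1(b) makes the $\psi$-moments of $f$ of order $k$ exponentially small. We can therefore stop after $R$ terms with $kR=O(\log N)$. By the binomial theorem the truncated sum is

$$\sum_{s=0}^Rc_s\langle P^s\exp(-s\hat\ell),g\rangle,\qquad\sum_s|c_s|\le2^{R+1}, \tag{6}$$

with known coefficients $c_s$.

### 4.2. *Simulation and extrapolation*

The signed measure $\exp(-s\hat\ell)$ may have exponentially large total variation, so direct importance sampling is too costly. We instead add noise and extrapolate backwards, as in the simulation–extrapolation method of Cook and Stefanski (1994). Write $\hat\ell=\ell^+-\ell^-$, where $\ell^\pm=\sum_{x\ne0}\max\{\pm\hat\ell(x),0\}(\delta_x-\delta_0)$, and define

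$$u(t)=\sum_{s=0}^Rc_s\langle P^s\exp\{s(t\ell^++\ell^-)\},g\rangle. \tag{7}$$

Expression (6) equals $u(-1)$. For $t\ge0$, the $s$th bracket in equation (7) is the expectation of

$$g\Big(\Big[Y_1+\cdots+Y_s+\sum_{x\in\Gamma\setminus\{0\}}n_xx\Big]\Big), \tag{8}$$

where $Y_1,\ldots,Y_s\sim P$ and $n_x\sim\text{Poisson}[s\{t\ell^+(x)+\ell^-(x)\}]$, all independently. We estimate $u$ at $t=0,1/m,\ldots,1$ by averaging, and evaluate the interpolating polynomial at $-1$. Lemma 1(d) bounds $u$ on a complex disc, which controls the extrapolation error.

*Theorem 4.* Assume conditions (a)–(c) of Section 3.3, and let $0<\varepsilon\le1/2$. With the tuning constants of Appendix A.6, the stepwise method uses at most $N^{C\Lambda}\log(1/\varepsilon)$ draws and operations, where $C$ depends only on $b$. With probability at least $1-\varepsilon$, its output satisfies $\|\hat\ell-\ell\|_1\le1/N$.

## 5. Discussion

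Under conditions (a)–(c) of Section 2, a theme dictionary can be learned in polynomial time without parsing any basket. For binary data, the worst-case difficulty is governed by the rarest theme and the most frequent item. Long themes, nested themes and large baskets need no separate assumptions.

The exponents in our proof are large, and we have not implemented the method. We do not claim that it competes with the methods of Deng *et al.* (2014) on short baskets. Theorem 2 concerns binary data only, and we have not determined the best exponent for counts. Theorem 3 does not assert that any single moment is large. Dependent themes, and themes that drop items at random, are outside our results.

## Appendix A

Theorem 1 is deduced from theorem 4. The proofs in Appendices A.3–A.6 do not use theorems 1 and 2.

### *A.1. Proof of theorem 1*

Take $b$ and $\Lambda$ from Section 3.1. Each item belongs to at most $D=\lfloor\Lambda/\tau\rfloor$ themes. We use only sets $J$ with $|J|\le D+1$. Let $N=\lceil(\Lambda/\tau)^c\rceil$ for a sufficiently large constant $c$, which is absolute in case (i) and depends on $\rho$ and $L$ in case (ii).

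*(a) Reading the support.* Call a non-zero point of $\{0,\ldots,L\}^J$ *regular*. Let $\mathcal R_J$ be the set of rays $\{t\alpha_J:t>0\}$ with $\alpha\in\mathcal D$ and $\alpha_J\ne0$.

Equation (2) shows that $\ell_J$ vanishes at regular points outside these rays, and that each ray contains a regular point with $\ell_J\ge\tau$. In case (i) this is immediate. In case (ii), $[r\alpha_J]=\beta$ forces $r\alpha_J=\beta$ for regular $\beta$. At the shortest restricted theme on a ray, only terms with $r=1$ contribute, and each is at least $\tau$.

Thus an estimate of $\ell_J$ with error at most $1/N<\tau/2$ determines $\mathcal R_J$. It also determines the set $\Gamma_J$ consisting of $0$ and all $[r\beta]$, where $1\le r\le b$ and $\beta$ is a regular point on one of the rays. This set contains the support of $\ell_J$ and has at most $1+bLD(D+1)$ points. Moving any estimated mass outside $\Gamma_J$ to $0$ does not increase the $\|\cdot\|_1$-error.

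*(b) Adding an item.* Start from $J=\emptyset$ and $\ell_\emptyset=0$. Suppose that we have an estimate of $\ell_J$ on $\Gamma_J$, with total mass zero and error at most $1/N$. For a new item $j$, take $\Gamma=\Gamma_J\times M$, and let $\ell^{(0)}$ be the estimate placed on $\Gamma_J\times\{0\}$.

By equation (2), $\ell_{J\cup\{j\}}$ is supported on $\Gamma$ and has marginal $\ell_J$. Its absolute mass on $\{x_j>0\}$ is at most $\Lambda$, so its distance from $\ell^{(0)}$ is at most $2\Lambda+1/N$. Theorem 4 applies and again gives error at most $1/N$. Iterating yields a subroutine that finds $\mathcal R_J$ and estimates $\ell_J$ for any $J$ with $|J|\le D+1$.

*(c) Assembling the themes.* Fix an item $i$. For $J\ni i$, the rays determine

$$\mathcal V_J=\{\alpha_J/\alpha_i:\alpha\in\mathcal D,\ \alpha_i>0\}.$$

Start with $J=\{i\}$, and skip $i$ if $\mathcal V_J$ is empty. While some $j$ has $|\mathcal V_{J\cup\{j\}}|>|\mathcal V_J|$, add the least such $j$ to $J$. Throughout, $|J|\le|\mathcal V_J|\le D$.

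At termination, restriction from $\mathcal V_{J\cup\{j\}}$ to $\mathcal V_J$ is a bijection for every $j$. Each member of $\mathcal V_J$ therefore comes from a unique full vector $v=\alpha/\alpha_i$, and all co-ordinates of $v$ are known.

In case (i) these vectors are the themes containing $i$, and $\theta_v=1-\exp\{-\ell_J(v_J)\}$. In case (ii), for $1\le h\le L$, let $\xi(h)=\xi_{hv}$ if $hv\in\mathcal D$ and $\xi(h)=0$ otherwise. Then $\xi(h)=0$ unless $hv\in\{0,\ldots,L\}^p$, in which case equation (2) gives

$$\xi(h)=\ell_J(hv_J)+\sum_{r\mid h,\ r>1}(-1)^r\xi(h/r)^r/r.$$

Solve this recursion with the estimated $\ell_J$, clipping each value to $[0,1/\rho]$. The errors are at most $C(\rho,L)/N<\tau/2$. Thresholding at $\tau/2$ identifies the themes, and $\theta=\xi/(1+\xi)$ gives their probabilities to within $\tau/2$.

*(d) Cost.* There are at most $2Dp^2$ calls of the subroutine. Run each with failure probability $\varepsilon/(2Dp^2)$, and abort if a size or time bound is exceeded. The list of calls made when all answers are correct depends only on the dictionary. A union bound over this list therefore allows all calls to share the same baskets. Each call uses $N^{O(\Lambda)}\log(p/\varepsilon)$ baskets and operations, which proves both cases.

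### *A.2. Proof of theorem 2*

We use the standard contrast between even and odd subsets. Put $k=\lfloor\log_2(1/\tau)\rfloor\ge6$, $w=-\log(1-\tau)\le2\tau$ and $c=\log(1/\rho)-1/2$. For non-empty $\alpha\subseteq\{1,\ldots,k\}$, set

$$w^+_\alpha=w\,\mathbb 1(|\alpha|\text{ even})+c\,\mathbb 1(|\alpha|=1),\qquad w^-_\alpha=w\,\mathbb 1(|\alpha|\text{ odd})+c\,\mathbb 1(|\alpha|=1).$$

The sets of positive weight, with $\theta^\pm_\alpha=1-\exp(-w^\pm_\alpha)$, form two different dictionaries. The total weight at each item is $c+2^{k-2}w\le\log(1/\rho)$, so both belong to $\Theta(\tau,\rho,1)$. Let $P^\pm$ be the laws of their binary baskets.

A basket avoids a set $S$ with probability $\exp(-\sum_{\alpha\cap S\ne\emptyset}w^\pm_\alpha)$. Also,

$$\sum_{\alpha\cap S\ne\emptyset}(-1)^{|\alpha|}=-\mathbb 1(|S|=k).$$

The avoidance probabilities thus agree except when $|S|=k$. Inclusion–exclusion gives

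$$|P^+(x)-P^-(x)|=\{\exp(w)-1\}P^-(0)\le P^-(0)$$

for every $x$. Singleton themes have odds at least 1, so $P^-(x)\ge P^-(0)$. Hence

$$\mathrm{KL}(P^+\|P^-)\le\sum_x\frac{\{P^+(x)-P^-(x)\}^2}{P^-(x)}\le2^kP^-(0)\le\{2\exp(-c)\}^k\le(4\rho)^k.$$

Form $m=\lfloor p/k\rfloor\ge p^{1/2}\ge8$ disjoint blocks of $k$ items. Put the plus dictionary on one uniformly chosen block and the minus dictionary on the others. Comparison with the law that has minus on every block bounds the mutual information between the chosen block and the data by $n(4\rho)^k$. Fano's inequality then requires

$$n(4\rho)^k\ge\tfrac23\log m-\log2\ge\tfrac16\log p.$$

Finally, $4\rho\le\rho^{2/3}$, $k\ge\frac67\log_2(1/\tau)$ and $\log(1/\rho)\ge\frac45\lambda$. These give $(4\rho)^{-k}\ge\tau^{-\lambda/2}$.

### *A.3. Proof of lemma 1*

Direct sums of representations (3) show that $\gamma$ is a norm, with $\max|F|\le\gamma(F)\le\sum|F|$. Tensor products show that $\gamma(FF')\le\gamma(F)\gamma(F')$ for entrywise products. It is also clear from equation (3) that none of the following operations increases $\gamma$: fixing an argument, inserting an unused argument, replacing $i_t$ by a function of $i_t$, or multiplying by a function of $i_t$ bounded by 1.

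Fixing an argument at $(0,0)$ gives monotonicity in $k$. Point masses have both seminorms at most 1, which gives the bound by $\|\mu\|_1$.

Part (a) follows by expanding $\prod_t(2\psi_{i_t}-1)$. For part (b), use

$$\prod_{t=1}^k\psi_{i_t}=2^{-k}\sum_{T\subseteq\{1,\ldots,k\}}\prod_{t\in T}\chi_{i_t}.$$

The array for the full set $T$ has norm at most $\|\mu\|_1$. Every other array has norm at most $\|\mu\|_{\chi,k-1}$.

For part (c), since $a<b$,

$$\psi_{j,a}([x^1+\cdots+x^r])=\sum_{a_1+\cdots+a_r=a}\ \prod_{s=1}^r\psi_{j,a_s}(x^s).$$

There are at most $r^{b-1}$ terms. Pad with zero terms to make this number exact, and expand in each of the $k$ arguments. We obtain $r^{(b-1)k}$ arrays. Each is an entrywise product of the $\psi$-arrays of $\mu_1,\ldots,\mu_r$, after substitutions in single arguments and multiplication by indicators of single arguments. This proves part (c).

For part (d), note that

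$$\exp(\ell)=\lim_{m\to\infty}\prod_{x\ne0}\{\delta_0+m^{-1}\ell(x)(\delta_x-\delta_0)\}^m.$$

By continuity it suffices to treat a finite product $\nu=\prod_s\{(1-\kappa_s)\delta_0+\kappa_s\delta_{x^s}\}$ with complex $\kappa_s$ and $\sum_{s:x^s_j>0}|\kappa_s|\le K$ for every $j$.

Put $v_s=(\kappa_s^{1/2},(1-\kappa_s)^{1/2})^{\mathrm T}$ and $Q_s=v_sv_s^{\mathrm T}$, without conjugation. Then $Q_s$ is idempotent, has trace 1 and has upper left entry $\kappa_s$. Its Frobenius norm is at most $1+2|\kappa_s|$.

For a binary vector $\omega$, let $Q^\omega$ be the tensor product whose $s$th factor is $Q_s$ if $\omega_s=1$ and $\mathbf I-Q_s$ otherwise. These matrices are idempotent, and distinct ones have product zero. If $u$ is the first co-ordinate vector, then $u^{\mathrm T}Q^\omega u=\prod_s\kappa_s^{\omega_s}(1-\kappa_s)^{1-\omega_s}$. Define $B(j,a)$ as the sum of the $Q^\omega$ with $\sum_s\omega_sx_j^s=a$. It follows that

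$$\langle\nu,\psi_{i_1}\cdots\psi_{i_k}\rangle=u^{\mathrm T}B(i_k)\cdots B(i_1)u.$$

It remains to bound $B(j,a)$, which is the coefficient of $z^a$ in $\bigotimes_s\{\mathbf I-(1-z^{x_j^s})Q_s\}$. Take $|z|=1/2$. A factor with $x_j^s=0$ is the identity. Any other factor has the form $\mathbf I-(1-y)Q_s$ with $|y|\le1/2$. Its eigenvalues are 1 and $y$, so its singular values satisfy $\sigma_1\sigma_2=|y|$ and $\sigma_2\le1/2$. Computing its Frobenius norm gives

$$(\sigma_1^2-1)(1-\sigma_2^2)=\sigma_1^2+\sigma_2^2-1-|y|^2=|1-y|^2(\|Q_s\|_{\mathrm F}^2-1).$$

Thus $\sigma_1^2\le1+3\{(1+2|\kappa_s|)^2-1\}\le\exp(12|\kappa_s|)$. The tensor product has norm at most $\exp(6K)$, and Cauchy's estimate gives $\|B(j,a)\|\le2^a\exp(6K)$. This proves part (d).

### *A.4. Proof of lemma 2*

Write $\Delta(x)=\sum_i\chi_i(x)\Pi_i$, where $\Pi_i$ projects on block $i$. If equation (3) represents the $\chi$-array of $\mu$, then

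$$\langle\mu,g\rangle=(\mathbf I\otimes u^{\mathrm T})K_k\cdots K_1v,\qquad K_t=\Big\{\sum_i\Pi_i\otimes B_t(i)\Big\}(A_t\otimes\mathbf I).$$

Each $K_t$ is a contraction, which proves the first assertion.

For the converse we use a semidefinite programme of the type introduced by Barnum *et al.* (2003). Its matrices are real, symmetric and indexed by $\Gamma$. Let $U_i=\operatorname{diag}\{\chi_i(x):x\in\Gamma\}$. Let $\mathcal G_k$ be the convex set of matrices $G_k$ obtainable from

$$G_0=\mathbf 1\mathbf 1^{\mathrm T}+\eta^2\mathbf I,\qquad H_{t,i}\succeq0,\qquad\sum_iH_{t,i}\preceq G_{t-1},\qquad G_t=\sum_iU_iH_{t,i}U_i, \tag{9}$$

for $1\le t\le k$. The feasible set is bounded because $\operatorname{tr}G_t\le2N$. It contains a ball of radius $2^{-k-2}\eta^2/|\mathcal F|$ about the point $H_{t,i}=2^{-t}\eta^2\mathbf I/|\mathcal F|$. For real $f$ on $\Gamma$, put $V_k(f)=\max_{G\in\mathcal G_k}f^{\mathrm T}Gf$.

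*From a feasible point to a test.* The vectors $h_0(x)=(1,\eta e_x)$, where $e_x$ is a co-ordinate vector, have Gram matrix $G_0$. Suppose that the $h_{t-1}(x)$ have Gram matrix $G_{t-1}$. Choose vectors $v_{t,i}(x)\in\mathbb R^{|\Gamma|}$ with Gram matrix $H_{t,i}$, and stack them over $i$ to form $v_t(x)$. The inequality in expression (9) gives a contraction $\tilde A_t$ with $\tilde A_th_{t-1}(x)=v_t(x)$. Then $h_t(x)=\Delta(x)v_t(x)$ has Gram matrix $G_t$.

Take $A_1$ to be the first column of $\tilde A_1$, and $A_t=\tilde A_t$ for $t>1$. The resulting test has $\|g(x)-h_k(x)\|_2\le\eta$ on $\Gamma$. Therefore

$$(f^{\mathrm T}G_kf)^{1/2}\le\|\langle f,g\rangle\|_2+\eta\|f\|_1. \tag{10}$$

*Duality.* Since the programme is strictly feasible, semidefinite duality gives

$$V_k(f)=\min(\mathbf 1^{\mathrm T}W_0\mathbf 1+\eta^2\operatorname{tr}W_0), \tag{11}$$

where the minimum is over $W_0,\ldots,W_k$ with $W_k=ff^{\mathrm T}$ and $W_{t-1}\succeq U_iW_tU_i$ for all $t$ and $i$.

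Adding a small multiple of $\mathbf I$ to $W_0,\ldots,W_{k-1}$ preserves feasibility and makes them invertible. The matrices $B_t(i)=W_t^{1/2}U_iW_{t-1}^{-1/2}$ for $t<k$, and $B_k(i)=f^{\mathrm T}U_iW_{k-1}^{-1/2}$, are then contractions. With $u=1$ and $v=W_0^{1/2}\mathbf 1$ they represent the $\chi$-array of $f$. Combining this with inequality (10) and the first assertion gives

$$\|f\|_{\chi,k}\le V_k(f)^{1/2}\le\|f\|_{\chi,k}+\eta\|f\|_1. \tag{12}$$

*One test for all $f$.* We argue as for $D$-optimal designs (Kiefer and Wolfowitz, 1960). By the ellipsoid method, find $G\in\mathcal G_k$ that maximizes $\log\det(G+\eta^2\mathbf I)$ to within 1. Put $K=G+\eta^2\mathbf I$ and $m=|\Gamma|$. For any $G'\in\mathcal G_k$, with $K'=G'+\eta^2\mathbf I$, convexity gives

$$\exp(1)\ge\det\{(1-1/m)\mathbf I+K^{-1}K'/m\}\ge\operatorname{tr}(K^{-1}K')/(4m).$$

Thus $G'\preceq16NK$, and $V_k(f)\le16N(f^{\mathrm T}Gf+\eta^2\|f\|_1^2)$. Inequalities (10) and (12) now give inequality (4).

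### *A.5. Proof of theorem 3*

*Lemma 3.* Let the $U_i$ be diagonal sign matrices whose diagonals separate the points of a set $\Gamma$ with $|\Gamma|\le N$. If $W$ is positive definite and $U_iWU_i\preceq2W$ for every $i$, then $\operatorname{tr}W\le N^6\,\mathbf 1^{\mathrm T}W\mathbf 1$.

The hypothesis is that of the multiplicative adversary method of Špalek (2008).

*Proof.* Give $\mathbb R^\Gamma$ the inner product defined by $W$, and take all norms and orthogonal complements with respect to it. Then $\|U_i\|^2\le2$. Write $\|\cdot\|_*$ for the trace norm. Let $X=(\mathbf I\pm U_i)/2$. We claim that every $T$ commuting with $X$ satisfies

$$\|T\|_*\ge\|TX\|_*+\tfrac14\|T(\mathbf I-X)\|_*. \tag{13}$$

Decompose the space into the range of $X$ and its orthogonal complement. Since $X$ is idempotent and $T$ preserves its range, there are blocks $Y$ and $Z$ such that

$$X=\begin{pmatrix}\mathbf I&Z\\0&0\end{pmatrix},\qquad T(\mathbf I-X)=(\mathbf I-X)T=\begin{pmatrix}0&-ZY\\0&Y\end{pmatrix}.$$

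The operator $2X-\mathbf I=\pm U_i$ sends $(0,y)$ to $(2Zy,-y)$, so $\|Z\|\le1/2$. The map $y\mapsto(-Zy,y)$, whose range is $\ker X$, therefore has norm at most $\kappa=(5/4)^{1/2}$. In particular $\|T(\mathbf I-X)\|_*\le\kappa\|Y\|_*$.

Put $T'=TX+\operatorname{diag}(0,Y)$, so that $\|T-T'\|_*\le\|Y\|_*/2$. Split the domain of $T'$ into $(\ker X)^\perp$ and $\ker X$, and keep the previous splitting of the target. The first diagonal block of $T'$ has the same non-zero singular values as $TX$. The second sends $(-Zy,y)$ to $Yy$, so its trace norm is at least $\|Y\|_*/\kappa$. The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks. Hence

$$\|T\|_*\ge\|TX\|_*+(1/\kappa-1/2)\|Y\|_*.$$

Since $(1/\kappa-1/2)/\kappa>1/4$, inequality (13) follows.

For $Q\subseteq\Gamma$, let $E_Q$ be multiplication by the indicator of $Q$. We show by induction on $|Q|$ that

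$$\sum_{x\in Q}\|E_{\{x\}}\|_*\le|Q|^2\|E_Q\|_*.$$

This is trivial for $|Q|=1$. Otherwise some $U_i$ splits $Q$ into non-empty parts $Q_0$ and $Q_1$ with $|Q_1|\le|Q|/2$. By induction the sum is at most $|Q|^2(\|E_{Q_0}\|_*+\frac14\|E_{Q_1}\|_*)$, and inequality (13) with $T=E_Q$ completes the step.

Taking $Q=\Gamma$ gives $\sum_x\|E_{\{x\}}\|\le N^3$. Therefore $\operatorname{tr}W=\sum_x\|E_{\{x\}}\mathbf 1\|^2\le N^6\,\mathbf 1^{\mathrm T}W\mathbf 1$. ∎

To prove the theorem, let $f\ne0$, take $\Gamma$ to be its support and set $\eta=N^{-7/2}/5$. Let $W_0,\ldots,W_d$ attain $V=V_d(f)$ in equation (11). The constant feature gives $W_0\succeq\cdots\succeq W_d=ff^{\mathrm T}$. Also $V>0$, $W_0\preceq V\eta^{-2}\mathbf I$ and $\mathbf 1^{\mathrm T}W_0\mathbf 1\le V$. Define

$$W=V\eta^{-2}\mathbf I+\sum_{t=0}^d2^tW_t.$$

Then $U_iWU_i\preceq2V\eta^{-2}\mathbf I+\sum_{t=1}^d2^tW_{t-1}\preceq2W$. Since $N\eta^{-2}=25N^8\le2^d$, lemma 3 gives

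$$2^d\|f\|_2^2\le\operatorname{tr}W\le N^6V(N\eta^{-2}+2^{d+1})\le3\cdot2^dN^6V.$$

By the Cauchy–Schwarz inequality and inequality (12),

$$\|f\|_1\le3^{1/2}N^{7/2}V^{1/2}\le3^{1/2}N^{7/2}\|f\|_{\chi,d}+(3^{1/2}/5)\|f\|_1.$$

Rearranging proves the theorem.

### *A.6. Proof of theorem 4*

Here $C$ denotes constants that depend only on $b$. Put $\zeta=2^{-d}$. We show that after the fit at order $k$,

$$\|\ell-\hat\ell\|_{\chi,k}\le\zeta. \tag{14}$$

At $k=d$, theorem 3 then gives $\|\ell-\hat\ell\|_1\le3N^4\zeta\le1/N$. Each order is allowed failure probability $\varepsilon/d$. Every member of $\mathcal C$ is within $6\Lambda$ of $\ell$ and has load at most $7\Lambda$.

For $S\subseteq J$, the rule $\Phi_S(\delta_x)=\prod_{j\in S}z_j^{x_j}$ defines an algebra homomorphism from measures to polynomials modulo $(z_j^b:j\in S)$. Each $\psi$-moment of order $k$ is either zero or a coefficient of some $\Phi_S$ with $|S|\le k$. Every element of this quotient is a constant plus a nilpotent element. A real element with positive constant term therefore has a unique real logarithm, given by a finite formula. The usual series for $\log(1+w)$ converges to this logarithm when the constant term of $w$ lies in $(-1,1)$.

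*(a) The initial fit.* Let $k=\min(d,\lceil36\Lambda\rceil)$, and let $\hat P$ be the empirical distribution. In the $l_1$-norm on coefficients, $\|\Phi_S(\ell)\|_1\le2\Lambda k$ for $|S|\le k$. Put $w=\Phi_S(\hat P-P)\exp\{-\Phi_S(\ell)\}$. If $\|w\|_1\le1/2$, then

$$\|\log\Phi_S(\hat P)-\Phi_S(\ell)\|_1=\|\log(1+w)\|_1\le2\exp(2\Lambda k)\|\Phi_S(\hat P-P)\|_1.$$

Because $k\le d$ and $k\le37\Lambda$, both $\exp(2\Lambda k)$ and $(3|\mathcal F|)^k$ are at most $N^{C\Lambda}$. By Hoeffding's inequality and a union bound, $N^{C\Lambda}\log(1/\varepsilon)$ draws suffice to estimate every $\psi$-moment of $\ell$ of order $k$ to within $\eta_0=\zeta(3|\mathcal F|)^{-k}/3$. The fit has error at most $3\eta_0$ in each. Lemma 1(a) and the bound $\gamma(F)\le\sum|F|$ give inequality (14).

*(b) The series at a later order.* Now $36\Lambda<k\le d$, and inequality (14) holds at order $k-1$. Take $f$ and $\mu$ from Section 4.1. Lemma 1(b) gives

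$$\|f\|_{\psi,k}\le2^{-k}(6\Lambda+1)\le1/2.$$

For $|S|\le k$, the constant term of $\Phi_S(f)$ is a $\psi$-moment of $f$, so that of $\Phi_S(\mu)$ lies in $(-1,1)$. The logarithmic series thus converges to $f$ in every $\psi$-moment of order $k$. The co-ordinates of a test of order $k$ are linear combinations of products of $k$ features $\psi_i$, so equation (5) holds.

Write $\mu=f\phi$ with $\phi=\sum_{h\ge0}f^h/(h+1)!$, so that $\|\phi\|_1\le\exp(6\Lambda)$. We have $(6\Lambda+1)\exp(6\Lambda)\le\exp(12\Lambda)\le2^{k/2}$. Apply lemma 1(c) to the $r+1$ factors $f,\ldots,f,\phi^r$, and then lemma 1(a). This gives

$$\|\mu^r\|_{\chi,k}\le\{3(r+1)^{b-1}2^{-r/2}\}^k\le2^{-kr/4}\qquad(r\ge r_0), \tag{15}$$

for an integer $r_0$ that depends only on $b$.

Let $q=|\mathcal F||\Gamma|$ be the dimension of a test, and set $\eta=\zeta/(60Nq\Lambda)\ge N^{-C}$. Compute $g$ from lemma 2 with this $\eta$, and take

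$$R=r_0+\lceil4\log_2(3/\eta)/k\rceil.$$

By inequality (15) and lemma 2, the terms of series (5) beyond $R$ contribute at most $\eta/3$. Moreover $kR\le C\log N$.

*(c) Extrapolation.* For complex $t$ with $|t|\le22$ and for $s\le R$, the load of $s(t\ell^++\ell^-)$ is at most $154R\Lambda$. Since $\|P^s\|_1=1$, lemmas 1 and 2 give

$$\|u(t)\|_2\le2^{R+1}\{3\cdot2^{2b-1}\exp(924R\Lambda)\}^k=:B\le N^{C\Lambda}.$$

The function $u$ is entire. By Cauchy's estimate, its Taylor polynomial of degree $m$ has error at most $22^{-m}B$ on $[-1,1]$. The Lagrange weights $\omega_i$ for evaluating at $-1$ from the nodes $i/m$ satisfy

$$\sum_{i=0}^m|\omega_i|\le\sum_{i=0}^m\frac{(2m)^m}{i!\,(m-i)!}=\frac{(4m)^m}{m!}\le11^m.$$

Consequently $\|u(-1)-\sum_i\omega_iu(i/m)\|_2\le(1+11^m)22^{-m}B\le2^{1-m}B$. This is at most $\eta/3$ for $m=\lceil\log_2(6B/\eta)\rceil\le C\Lambda\log N$.

*(d) Sampling and the new fit.* For every $s\le R$ and every node, estimate the mean of expression (8) in each co-ordinate to within

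$$\eta/(3\cdot2^{R+1}11^m)\ge N^{-C\Lambda}.$$

The co-ordinates lie in $[-1,1]$ and the draws are fresh. Conditionally on the past, Hoeffding's inequality shows that $N^{C\Lambda}\log(1/\varepsilon)$ draws and operations suffice.

The truncation, extrapolation and sampling errors total at most $\eta$ in each co-ordinate. The new fit therefore has $\|\langle\ell-\hat\ell,g\rangle\|_2\le3\eta q^{1/2}$. By inequality (4),

$$\|\ell-\hat\ell\|_{\chi,k}\le4N^{1/2}(3\eta q^{1/2}+12\Lambda\eta)\le\zeta.$$

This is inequality (14) at order $k$. There are at most $d$ orders, and each test and fit costs at most $N^{C\Lambda}$ operations, which completes the proof.
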